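# Soft versus Hard Thresholding for Combining $p$-Values: Sharp Limits on Bahadur Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

The TFisher family of Zhang, Tong, Landers and Wu contains the hard-thresholding truncated product method (TPM) and a soft-thresholding statistic, which those authors recommend. We determine how much either can gain over the other when both are optimally tuned. The $p$-values are i.i.d. with integrable logarithms, and efficiency is the exact Bahadur slope as their number grows.

If the $p$-value density is nonincreasing, no TFisher statistic with weighting parameter at most one beats soft-thresholding by more than an explicit factor $\kappa\approx1.416$, and TPM approaches this factor. In the one-sided Gaussian mixture with a single signal strength, soft-thresholding beats TPM by at most the factor $e$, which is also sharp. For general alternatives, its gain is at most $\log\log(1/c)+O(1)$ as the TPM slope $c$ tends to zero. Gaussian mixtures with random signal strengths attain this bound to first order.

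## 1. Introduction

Meta-analysis and signal detection often require one decision from many independent $p$-values. Fisher (1932) added their logarithms. When only some of them carry signal, it is natural to discard the large ones, as TPM does (Zaykin et al., 2002). Zhang et al. (2018) placed both methods in the TFisher family
$$W_n(\tau_1,\tau_2)=\sum_{i=1}^n-2\log(P_i/\tau_2)\,I(P_i\le\tau_1).\tag{1}$$
Here $\tau_2=1$ gives hard-thresholding, that is TPM, and $\tau_2=\tau_1$ gives soft-thresholding. They gave conditions under which soft-thresholding is a stationary point or a local optimum of certain efficiency criteria. They also found numerically that it can be much better than TPM for Gaussian mixtures.

Two questions remain. How much can be gained by leaving soft-thresholding for another member of the family? And how large can the advantage of soft-thresholding over TPM be?

Later work addresses different comparisons. Fang et al. (2022) fix the number of studies and let each study grow, following Littell and Folks (1973). In that regime both thresholding rules are Bahadur optimal, so they are not separated. Porter and Stewart (2020) compare higher criticism with likelihood methods for sparse mixtures. We know of no earlier uniform bound, in either direction, on the relative efficiency of the two rules as $n\to\infty$.

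Let $c_{\rm soft}$ and $c_{\rm hard}$ be their exact Bahadur slopes, each optimized over its threshold. For i.i.d. $p$-values with integrable logarithms, we prove the following.

| Alternatives | Bound | Approached by |
|---|---|---|
| Nonincreasing $p$-value density | $c_{\rm hard}\le\kappa\,c_{\rm soft}$, with $\kappa\approx1.416$ | Two-step densities |
| One-sided Gaussian mixture with one signal strength | $c_{\rm soft}\le e\,c_{\rm hard}$ | The same model |
| Arbitrary, with $0<c_{\rm hard}\le1/20$ | $c_{\rm soft}\le c_{\rm hard}\{\log\log(1/c_{\rm hard})+C\}$ | Gaussian mixtures with random strengths, to first order |

The first bound holds for every TFisher statistic with $\tau_2\le1$. It gives a global guarantee for the recommendation of Zhang et al., and shows exactly how far that recommendation can be improved within this class.

The other two bounds draw on ideas from pricing. In a sparse limit, soft-thresholding collects the mean $EV$ of an excess $V$, whereas hard-thresholding collects $\sup_j jP(V\ge j)$. These are the welfare and the best posted-price revenue from a buyer with value $V$. Their ratio is at most $e$ for increasing hazard rates (see Dhangwatnotai et al., 2015). It is logarithmic for truncated "equal revenue" tails proportional to $1/j$, and Pensia et al. (2022) use this logarithmic gap in quantized testing. Our task is to obtain inequalities for the exact slopes away from the sparse limit, and to realize the extreme cases by Gaussian mixtures.

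Section 2 fixes the setting and Section 3 computes the exact slope. Section 4 states the bounds, and Section 5 discusses their scope. All proofs are in Section 6.

## 2. Statistics and Hypotheses

### 2.1 Statistics

Write $t=-\log P$, which is standard exponential under the null. Let $E_0$ and $E_1$ denote null and alternative expectations. Put
$$\tau=\tau_1=e^{-u},\qquad b=\log(\tau_2/\tau_1).$$
Up to an increasing affine map, (1) is the sum of the centered scores
$$Z_{u,b}=(t-u+b)I(t\ge u)-\tau(1+b).$$
TPM has $b=u$, and $\tau_2\le1$ means $b\le u$.

Let $\ell(\theta)=-\log(1-\theta)-\theta$. For $0\le\theta<1$, integration gives
$$\psi_{u,b}(\theta):=\log E_0e^{\theta Z_{u,b}}=\log\{1-\tau+\tau e^{\lambda+\ell(\theta)}\}-\lambda\tau,\qquad\lambda=\theta(1+b).\tag{2}$$
This function is infinite for $\theta\ge1$.

We write soft thresholds as $\sigma=e^{-s}$. The corresponding score is $Y_s=(t-s)_+-\sigma$, with cumulant generating function
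$$\psi_s(\theta)=\log\Big(1+\frac{\sigma\theta}{1-\theta}\Big)-\sigma\theta=\sum_{k\ge2}\frac{1-(1-\sigma)^k}{k}\,\theta^k.\tag{3}$$

### 2.2 Hypotheses

Under $H_0$ the $P_i$ are i.i.d. uniform. Under $H_1$ they are i.i.d. with a continuous distribution function $D$, and we always assume $E_1t<\infty$. Let $\delta(x)=D(x)-x$. We use two shape conditions.

- **(M)** $D$ has a nonincreasing density.
- **(L)** $\delta>0$ on $(0,1)$, and $\log\delta(x)$ is concave in $\log x$.

The signal detection model of Zhang et al. has $P_i=\bar\Phi(X_i)$, where
$$H_1:\ X_i\sim(1-\epsilon)N(0,1)+\epsilon N(\mu,1),\qquad0<\epsilon\le1,\quad\mu>0.\tag{4}$$
We also allow random signal strengths:
$$H_1:\ X_i\sim(1-\epsilon)N(0,1)+\int N(\mu,1)\,\Pi(d\mu).\tag{5}$$
Here $\Pi$ has mass $\epsilon$ and compact support in $(0,\infty)$. Both models satisfy (M), because their likelihood ratios increase in $X_i$.

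## 3. Exact Bahadur Slope of TFisher

The exact slope of a test is the almost sure limit under $H_1$ of $-2n^{-1}\log p_n$, where $p_n$ is its $p$-value. A ratio of slopes is the limiting inverse ratio of the sample sizes needed for a fixed power as the level tends to zero (Bahadur, 1967).

**Lemma 1.** *The exact slope of (1) is*
$$c(\tau_1,\tau_2)=2\sup_{0\le\theta<1}\{\theta E_1Z_{u,b}-\psi_{u,b}(\theta)\}.\tag{6}$$
*The omnibus test based on the smallest $p$-value over a fixed finite grid has the largest slope on that grid.*

Define
$$c_{\rm soft}=\sup_{0<\tau\le1}c(\tau,\tau),\qquad c_{\rm hard}=\sup_{0<\tau\le1}c(\tau,1).$$
By Lemma 1, these are also the suprema over finite grids for the soft omnibus test, oTFisher, and for adaptive TPM.

**Remark 1.** Equation (20) of Zhang et al. (2018) uses $(E_1Z_{u,b})^2/\mathrm{Var}_0Z_{u,b}$, the quadratic approximation to (6). The difference matters. In model (4), the exact slope is at most twice the Kullback–Leibler divergence, hence at most $\epsilon\mu^2$. At $(\epsilon,\mu)=(0.5,1.5)$ this bound is $1.125$, while their Figure 5 reports $1.674$. We work with (6).

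## 4. Sharp Limits on Relative Efficiency

### 4.1 Gain over Soft-Thresholding

Let
$$B(r)=\Big(1+\frac1r\Big)\log(1+r)-1,\qquad\kappa=\sup_{y>0}\frac{B(ye^{1+y})}{y}.\tag{7}$$

**Lemma 2.** $1.415<\kappa\le1.416$.

The main step is a comparison of null distributions, which does not involve the alternative.

**Lemma 3.** *Let $u>0$, $0\le b\le u$ and $0<\theta<1$. Put $g(a)=1+a-e^{a-u}$. There exist $a\in[0,u]$ and $\omega\in(0,1)$ such that*
$$\rho:=\frac{(1+b)(1-\tau)}{g(a)}\ge1,\qquad\kappa\omega=\rho\theta,\tag{8}$$
*and, with $s=u-a$,*
$$\kappa\psi_s(\omega)\le\psi_{u,b}(\theta).\tag{9}$$

**Theorem 1.** *Under (M),*
$$c(\tau_1,\tau_2)\le\kappa\,c_{\rm soft}\qquad\text{for all }\tau_1,\tau_2\in(0,1].$$
*For $\tau_2\le\tau_1$ the factor $\kappa$ can be replaced by $1$. The supremum of $c_{\rm hard}/c_{\rm soft}$ over nonuniform alternatives satisfying (M) equals $\kappa$.*

Under (M), optimally tuned soft-thresholding therefore retains more than 70.6% of the best slope in this class.

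**Remark 2.** Neither restriction can be dropped. If $\tau_2>1$ is allowed, the ratio is unbounded even under (M). Without (M), one can have $c_{\rm soft}=0<c_{\rm hard}$.

### 4.2 Gain over Hard-Thresholding

**Theorem 2.** *Under (L), $c_{\rm soft}\le e\,c_{\rm hard}$. Every mixture (4) satisfies (L), and in that model*
$$\sup_{\epsilon,\mu}\frac{c_{\rm soft}}{c_{\rm hard}}=e.$$

No constant bound survives when the signal strength is random. The next theorem gives the exact first-order growth.

**Theorem 3.** *There is an absolute constant $C$ such that every alternative of Section 2.2 with $0<c_{\rm hard}\le1/20$ satisfies*
$$c_{\rm soft}\le c_{\rm hard}\{\log\log(1/c_{\rm hard})+C\}.$$
*There is a sequence of Gaussian mixtures (5) along which $c_{\rm hard}\to0$ and*
$$c_{\rm soft}=(1+o(1))\,c_{\rm hard}\log\log(1/c_{\rm hard}).$$

Both Gaussian constructions use the following estimates. Let $P_\mu$ denote probability under $X\sim N(\mu,1)$. In model (5), put
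$$S(u)=\int P_\mu(t\ge u)\,\Pi(d\mu),\qquad R(u)=\int_u^\infty S(v)\,dv,\qquad w(u)=\frac{uS(u)+R(u)}{1+u}.$$

**Lemma 4.** *In model (5):*

*(a) If $R(s)\ge e^{-s}$, then $c_{\rm soft}\ge2\{\sqrt{R(s)}-e^{-s/2}\}^2$.*

*(b) If $R(0)\le1/10$, then $c(e^{-u},1)\le2w(u)\log\{1+8e^uw(u)\}$ for all $u\ge0$.*

## 5. Discussion

For every signal pattern in model (4), Theorems 1 and 2 give
$$1/\kappa\le c_{\rm soft}/c_{\rm hard}\le e.$$
Over all nonincreasing densities, the possible loss from soft-thresholding stays bounded while its possible gain is unbounded. This asymmetry supports soft-thresholding well beyond the model for which it was proposed. However, it does not always dominate: for the two-step densities used in Theorem 1, a single TPM statistic has a larger slope than oTFisher on any fixed finite soft grid.

These results concern Bahadur slopes, not power at a fixed level. The extreme alternatives in Theorem 1 are not Gaussian, and we have not determined the best lower constant within model (4).

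## 6. Proofs for Lemmas and Theorems

### 6.1 Proof of Lemma 1

Let $\bar Z_n$ be the average score. Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2) gives, for each real $x$,
$$-n^{-1}\log P_0(\bar Z_n\ge x)\to\sup_{0\le\theta<1}\{\theta x-\psi_{u,b}(\theta)\}.$$
The limit is finite and convex, hence continuous. The left side is monotone in $x$, so the strong law under $H_1$ gives (6). For a grid of $m$ tests, the omnibus $p$-value lies between the smallest $p$-value and $m$ times that value. ∎

### 6.2 Proof of Lemma 2

Put $a=1+y$, $r=ye^a$ and $f(y)=B(r)$. Then
$$f'(y)=\frac ay\Big\{1-\frac{\log(1+r)}r\Big\}.$$
We first show that every set $\{f'>k\}$, $k>0$, is an interval. The difference $k-f'$ has the sign of
$$U(y)=\log(1+r)-r+kry/a.$$
Here $U(0)=0$, and $U'$ has the sign of $k\chi(a)-1$, where
$$\chi(a)=(a-1+e^{-a})(a^2+1)/a^3.$$
In turn, $\chi'$ has the sign of
$$e^a(a^2-2a+3)-(a^3+a^2+a+3)=-\frac{a^2+a^3}2+\sum_{j\ge4}\frac{j^2-3j+3}{j!}a^j.$$
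This changes sign once, from negative to positive. Hence $\{U'<0\}$ is an interval, and so is $\{U<0\}=\{f'>k\}$.

To five decimals,
$$f'(0.8)=1.42959,\quad f'(1)=1.42430,\quad f'(1.2)=1.41510,\quad f(1.2)=1.69877.$$
Since $f'(0.8)>f'(1)$, the interval property makes $f'$ nonincreasing on $[1,\infty)$. On that range the tangent at $1.2$ gives $f(y)\le1.4152y+0.0007<1.416y$.

On $[0,1]$, the function $1.416y-f(y)$ rises and then falls, and it is nonnegative at both ends. Thus $\kappa\le1.416$. Finally, $f(1.2)/1.2>1.415$. ∎

### 6.3 Proof of Lemma 3

The function $0.3u-1+(1+u)e^{-u}$ vanishes at $0$ and has derivative $0.3-ue^{-u}$. Its only interior local minimum is at the larger root $u_*>1.77$ of $ue^{-u}=0.3$. Its value there is $0.3(u_*+1+1/u_*)-1>0$. Hence the function is nonnegative, and $b\le u$ gives
$$(1+b)(1-\tau)\le1.3u.\tag{10}$$

**Choice of $a$ and $\omega$.** On $[0,u]$, $g$ increases from $1-\tau$ to $u$. Let $a(\omega)=\min\{u,1/(1-\omega)\}$.

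If $g(a(\theta/\kappa))\ge(1+b)(1-\tau)$, take $\omega=\theta/\kappa$ and choose $a\le a(\omega)$ with $\rho=1$. This is Case 1.

Otherwise, $\kappa\omega g(a(\omega))$ is below $\lambda(1-\tau)$ at $\omega=\theta/\kappa$. As $\omega\to1$ it tends to $\kappa u$, which exceeds $\lambda(1-\tau)$ by (10). Choose $\omega>\theta/\kappa$ giving equality, and take $a=a(\omega)$. This leads to Cases 2–4.

In every case (8) holds, and it remains to prove (9). Write $y=\omega/(1-\omega)$.

**Case 1: $\rho=1$ and $a\le1+y$.** The scores $Z_{u,b}$ and $Y_s$ coincide on $\{t\ge u\}$ and have equal null means. Using $e^x\ge1+x$ on $\{t<u\}$, we obtain
$$E_0e^{\theta(Z_{u,b}+\sigma)}\ge1+\sigma\Big(\frac\theta{1-\theta}-G\Big),\qquad G=\int_0^a(e^{\theta x}-1-\theta x)e^{-x}dx.$$
By convexity in $\sigma\in[0,1]$,
$$\{E_0e^{\omega(Y_s+\sigma)}\}^\kappa=(1+\sigma y)^\kappa\le1+\sigma\{(1-\omega)^{-\kappa}-1\}.$$
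Since $\kappa\omega=\theta$, it suffices to show
$$G\le(1-\theta)^{-1}-(1-\theta/\kappa)^{-\kappa}.\tag{11}$$

The coefficient of $\theta^k$ in $(1-\theta/\kappa)^{-\kappa}$ is $\prod_{i<k}(1+i/\kappa)/(1+i)$. It is at most $6/7$ for $k=2$ and at most $0.7$ for $k\ge3$. So the right side of (11) is at least $\theta^2(1/7+0.3\sum_{j\ge1}\theta^j)$.

Also $G\le\theta^2J(1+y)$, where $J(a)=\int_0^a\{1-(1+x)e^{-x}\}dx$. We have $J(1)=3/e-1$, $J'(1)=1-2/e$ and $J''\le1/e$. Therefore
$$J(1+y)\le0.11+0.27(y+y^2)=0.11+0.27\sum_{j\ge1}j\kappa^{-j}\theta^j.$$
As $j\kappa^{-j}\le1/(e\log\kappa)<1.1$, (11) follows.

**Case 2: $a=1+y\le u$.** This case uses only (8) and (10), not $b\le u$. Put
$$\epsilon=\frac{\sigma y}{1+\sigma y},\qquad q=\tau+\epsilon(1-\tau),\qquad r=ye^a.$$
Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. Substitution gives
$$\mathrm{kl}(q,\tau)=\epsilon B(r)-\ell(\epsilon),\qquad\epsilon\omega g(a)-\psi_s(\omega)=\epsilon y-\ell(\epsilon).$$
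By Jensen's inequality, $\log(1-\tau+\tau e^x)\ge qx-\mathrm{kl}(q,\tau)$. Apply this in (2), and use $\lambda(1-\tau)=\kappa\omega g(a)$. The result is
$$\psi_{u,b}(\theta)-\kappa\psi_s(\omega)\ge\epsilon\{\kappa y-B(r)\}+q\ell(\theta)-(\kappa-1)\ell(\epsilon).$$
The first term is nonnegative by (7). Since $\ell(x)/x^2$ increases, it is enough to prove $\theta\ge\epsilon$ and $q\theta^2\ge(\kappa-1)\epsilon^2$.

Let $A=a+e^s-1$. Then $g(a)=a+1-e^{-s}\ge a$, and
$$Ag(a)=a^2+2a\sinh s+4\sinh^2(s/2)\ge(a+s)^2=u^2.$$
Moreover $\omega/\epsilon=A/a$, $q=(a-1+e^{-a})/A$ and $\rho\le1.3u/g(a)$. Consequently
$$\frac\theta\epsilon\ge\frac\kappa{1.3}\cdot\frac{Ag(a)}{au}\ge1,$$
and, because $a\ge1$,
$$\frac{q\theta^2}{\epsilon^2}\ge\frac{\kappa^2}{1.69}\cdot\frac{a-1+e^{-a}}a\cdot\frac{Ag(a)^2}{au^2}\ge\frac{\kappa^2}{1.69e}>0.43>\kappa-1.$$

In the remaining cases $a=u$, so $s=0$ and $\psi_s=\ell$. Raising $b$ while holding $\lambda$ fixed lowers both $\theta$ and (2), and it leaves $\omega$ unchanged. We may therefore raise $b$.

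**Case 3: $1<u<1+y$.** Raise $b$ until $\rho=1.3$, which gives equality in (10). Put $X=1+Z_{u,b}/1.3$ and $v=\kappa\omega<1.3$. Let $X'$ be gamma distributed with shape and rate $\kappa$. Both variables have mean one under the null, and (9) says
$$Ee^{vX}\ge Ee^{vX'}.\tag{12}$$
Case 2 proves (12) at $v_0=\kappa(1-1/u)\in(0,v)$.

The law of $X$ consists of an atom at some $x_1<1$ and a density on $[x_2,\infty)$, where $x_2=u+3/13$. That density is
$$1.3e^{0.3(u+1)-1.3x}>2.3e^{-1.3x}.$$
Since $\Gamma(\kappa)>0.885$, the density of $X'$ is at most
$$\frac{\kappa^\kappa}{\Gamma(\kappa)}\Big\{\frac{\kappa-1}{e(\kappa-1.3)}\Big\}^{\kappa-1}e^{-1.3x}<2.1e^{-1.3x}.$$

Let $F_v(x)=e^{v(x-x_1)}-1-v(x-x_1)$. For $x<x_1$, the ratio $F_v/F_{v_0}$ is at most $(v/v_0)^2$, because $(e^z-1-z)/z^2$ increases. For $x>x_1$ the ratio increases from $(v/v_0)^2$, because the ratios of the power series coefficients increase.

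Put $k=F_v(x_2)/F_{v_0}(x_2)$. Then $F_v-kF_{v_0}$ vanishes at $x_1$, is nonpositive below $x_2$, and is nonnegative above $x_2$. By the density comparison,
$$EF_v(X)-EF_v(X')\ge k\{EF_{v_0}(X)-EF_{v_0}(X')\}\ge0.$$
As the means agree, this is (12).

**Case 4: $u\le1$.** Raise $b$ to $u$. Then $\rho=(1+u)(1-e^{-u})/u$, which increases on $(0,1]$. Put
$$p=1-\tau(1+u),\qquad M=(1-\tau)(1-\theta)+\tau e^{\theta u}.$$
As a function of $\theta$, $M$ is convex and equals one at $0$ and $1$. Hence $0\le1-M\le p\theta-\tau u^2\theta^2/2$. Using $p\le(e-2)\tau u^2$ and $p/(1-p)\le e/2-1$, we get
$$\psi_{u,u}(\theta)-\ell(\theta)=\log M+p\theta\ge\frac{\theta^2}2\Big(\tau u^2-\frac{p^2}{1-p}\Big)\ge0.37\tau u^2\theta^2.$$
On the other hand,
$$\kappa\ell(\omega)-\ell(\theta)\le\theta^2\Sigma,\qquad\Sigma=\sum_{k\ge2}(\rho^k\kappa^{1-k}-1)_+/k.$$
Only $k=2,3$ can contribute to $\Sigma$. Monotonicity of $\rho$ and $\tau u^2$ gives the following bounds.

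| Range of $u$ | $\rho$ at most | $\Sigma$ at most | $0.37\tau u^2$ at least |
|---|---|---|---|
| $(0,1/2]$ | 1.181 | 0 | 0 |
| $[1/2,3/4]$ | 1.232 | 0.037 | 0.056 |
| $[3/4,1]$ | 1.265 | 0.070 | 0.098 |

This proves (9). ∎

### 6.4 Proof of Theorem 1 and Remark 2

Under (M), the likelihood ratio is nondecreasing in $t$. If $u=0$ the test is Fisher's, which is a soft test. Assume $u>0$ and write $Z=Z_{u,b}$.

**The case $b<0$.** Choose $s>u$ with $s+e^{-s}=u+\tau-b(1-\tau)$. Then $Y_s=Z$ on $\{t\ge s\}$, so $Y_s=E_0(Z\mid\max(t,s))$. Jensen's inequality gives $\psi_s\le\psi_{u,b}$.

The difference $Y_s-Z$ has null mean zero, is negative below $u$, and is nonnegative above $u$. Hence $E_1Y_s\ge E_1Z$, and (6) gives $c(\tau_1,\tau_2)\le c_{\rm soft}$. The same conclusion is trivial for $b=0$.

**The case $0<b\le u$.** Given $\theta$, apply Lemma 3. On each of $[0,u)$ and $[u,\infty)$, the function $\rho Y_s-Z$ is nondecreasing and has null integral zero, by (8). Chebyshev's association inequality on each interval gives $E_1Z\le\rho E_1Y_s$. Thus
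$$\theta E_1Z-\psi_{u,b}(\theta)\le\kappa\{\omega E_1Y_s-\psi_s(\omega)\}\le\kappa c_{\rm soft}/2.$$

**Sharpness.** Fix $y>0$ and put $a=1+y$, $\omega=y/a$, $r=ye^a$. For $u>a$, let $s=u-a$ and $\epsilon=r\tau/(1+r\tau)$. Take
$$P\sim(1-\epsilon)\,\mathrm{Uniform}[0,1]+\epsilon\,\mathrm{Uniform}[0,\tau].$$
Its likelihood ratio is $(1-\epsilon)\{1+rI(t\ge u)\}$. In (6), use TPM at $\tau$ with $\lambda=\log(1+r)$. As $u\to\infty$ we have $\theta\to0$, and therefore
$$c_{\rm hard}\ge2\epsilon\{B(r)+o(1)\}.$$

Let $Q$ be the probability law with likelihood ratio $(1-\epsilon)e^{\omega(t-s)_+}$. It agrees with $H_1$ below $s$, and both laws give $(t-s)_+$ the mean $\epsilon a^2/y$. So they give $t$ the same mean.

The density of $Q$ is smaller than that of $H_1$ on a single interval. Subtracting the chord over this interval shows that every convex function of $t$ has at least as large a mean under $Q$ as under $H_1$. This is the cut criterion of Karlin and Novikoff (1963). For all $s'$ and $\theta$, Jensen's inequality now gives
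$$\theta E_1Y_{s'}-\psi_{s'}(\theta)\le\theta E_QY_{s'}-\psi_{s'}(\theta)\le\mathrm{KL}(Q\|H_0)=\epsilon y-\ell(\epsilon).$$
Hence $c_{\rm soft}\le2\epsilon y$. Let $u\to\infty$ and take the supremum over $y$.

**Remark 2.** Take $P$ uniform on $[0,e^{-u}]$. The cut argument, with $t$ exponential of mean $1+u$ under $Q$, gives $c_{\rm soft}\le2\{u-\log(1+u)\}\le u^2$. Letting $b\to\infty$ and then $\lambda\to\infty$ in (6) gives $\sup_{\tau_2}c(e^{-u},\tau_2)\ge2u$. The ratio diverges as $u\to0$.

For the second claim, move the null mass of $t\in[1,2]$ uniformly onto a short interval centered at its conditional mean. Then $E_1Y_s\le0$ for every $s$, so $c_{\rm soft}=0$. If $u$ is the left end of the short interval, then $E_1Z_{u,u}>0$, so $c_{\rm hard}>0$. ∎

### 6.5 Proof of Lemma 4

(a) By (3) and (6), $c_{\rm soft}/2\ge\theta R(s)-\sigma\theta/(1-\theta)$. Take $1-\theta=\sqrt{\sigma/R(s)}$.

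(b) Put $w=w(u)$ and $x=(1+u)w$. Then $E_1Z_{u,u}\le x\le R(0)\le1/10$. The maximizer of $\theta x-\psi_{u,u}(\theta)$ satisfies
$$x=(q-\tau)(1+u)+\frac{q\theta}{1-\theta},\qquad q=\frac{\tau e^{\lambda+\ell(\theta)}}{1-\tau+\tau e^{\lambda+\ell(\theta)}}\ge\tau.$$
The maximum is at most $\theta x=\lambda w$, so it suffices to bound $\lambda$.

If $u\le1$, then $\theta\le x/\tau$ and $w/\tau<1/4$. Hence $\lambda\le4w/\tau\le\log(1+8w/\tau)$.

If $u>1$, then $q\le\tau+w<1/2$. Hence
$$\lambda\le\mathrm{logit}(\tau+w)-\mathrm{logit}\,\tau\le\log(1+2w/\tau).\qquad∎$$

### 6.6 Proof of Theorem 2

Put $d(v)=\delta(e^{-v})$ and $\Delta(s)=E_1Y_s=\int_s^\infty d(v)\,dv$. Then
$$E_1Z_{u,u}=u\,d(u)+\Delta(u).$$
Tail integrals of log-concave functions are log-concave (Prékopa, 1973). So under (L), $\Delta$ is log-concave and decays at least exponentially. Write $\beta_k=\{1-(1-\sigma)^k\}/k$ for the coefficients in (3).

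**Thresholds $s\le3/2$.** Here $k\beta_k\ge1-(1-\sigma)^2>1/e\ge e^{1-k}$ for $k\ge2$. Thus $\psi_s(\theta)\ge e\,\ell(\theta/e)$. Since $\Delta(s)\le\Delta(0)$, (6) gives $c(\sigma,\sigma)\le e\,c(1,1)$.

**Thresholds $s>3/2$.** Let $u>s$ maximize $(u-s)\Delta(u)$. Put $m=u-s$ and $\alpha=m/(m+u)<1/2$. Stationarity gives $\Delta(u)=m\,d(u)$. The tangent to $\log\Delta$ at $u$ then gives
$$\Delta(s)\le e\Delta(u)=e\alpha E_1Z_{u,u}.$$
By (6), it remains to show $e\psi_{u,u}(\alpha\theta)\le\psi_s(\theta)$.

From $\log x\le x-1$, we have $\psi_{u,u}(\alpha\theta)\le\sum_{k\ge2}M_k\theta^k$, where
$$M_k=\alpha^ke^{-u}\sum_{j=0}^k\frac{u^j}{j!}=\sigma\sum_{j=0}^k\pi_j\alpha^{k-j}(1-\alpha)^j,\qquad\pi_j=\frac{e^{-m}m^j}{j!}.$$
The term $j=0$ is $1/u\le2/3$ times the term $j=1$. Also $\pi_j\le j^je^{-j}/j!$, and this bound decreases in $j$. Comparing with $\sum_j\binom kj\alpha^{k-j}(1-\alpha)^j=1$ yields
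$$\frac{eM_k}\sigma\le\max\Big\{\frac5{3k},\frac{k^ke^{1-k}}{k!}\Big\}\le\begin{cases}5/6,&k=2,\\0.61,&k\ge3.\end{cases}$$
Since $\sigma<0.224$, the bound $\beta_k\ge\sigma\{1-(k-1)\sigma/2\}$ gives $eM_k\le\beta_k$ for $k=2,3,4$. For $k\ge5$, use $\beta_k\ge\sigma/\{1+(k-1)\sigma\}$ and $M_k\le2^{-k}$ to get
$$eM_k/\beta_k\le0.61+e(k-1)2^{-k}<1.$$
This proves $c_{\rm soft}\le e\,c_{\rm hard}$.

**Gaussian mixtures satisfy (L).** Let $T=-\log\bar\Phi$, and let $h=T'$ be the normal hazard rate. The normal mean residual life $(\log h)'(x)=h(x)-x$ is positive and decreasing. Under $P_\mu$, the variable $t=T(X)$ has hazard rate
$$h(x-\mu)/h(x)\quad\text{at }t=T(x).\tag{13}$$
For $\mu>0$ this is less than one, increases in $x$, and decreases in $\mu$. Hence $A(v)=v+\log P_\mu(t>v)$ is positive and concave. Since $\log(e^A-1)$ is increasing and concave in $A$, the function $d(v)=\epsilon e^{-v}(e^{A(v)}-1)$ is log-concave.

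**Sharpness.** Let $z\to\infty$, $L=T(z)\sim z^2/2$ and $K=e^{-L}$. From $x<h(x)<x+1$ for $x\ge0$,
$$z\xi\le T(z+\xi)-L\le\xi(z+\xi+1),\qquad\xi\ge0.\tag{14}$$
Fix $\gamma>0$ and take $\epsilon=K$, $\mu=z-\gamma$. Let $N$ be standard normal and $V=(T(\mu+N)-L)_+$. By (14), $V/z\to(N-\gamma)_+$ in mean square. Lemma 4(a) at $s=L$ gives
$$c_{\rm soft}\ge(2+o(1))Kz\int_0^\infty\bar\Phi(\gamma+\xi)\,d\xi.$$

For large $z$, $R(0)\le2KL\to0$, so Lemma 4(b) applies. For $u\le L$, we have $w(u)\le2KL/(1+u)\le2K(1+L-u)$. Hence $c(e^{-u},1)\le16e^uw(u)^2=O(K)$, uniformly in $u$.

For $u=L+j$ with $j>0$,
$$w(u)\le K\{P(V\ge j)+E(V-j)_+/L\}\le2K.$$
The logarithm in Lemma 4(b) is then at most $j+3$. Since $jE(V-j)_+\le EV^2=O(L)$,
$$c_{\rm hard}\le2K\sup_{j>0}jP(V\ge j)+O(K)=(2+o(1))Kz\sup_{\xi>0}\xi\bar\Phi(\gamma+\xi).$$
The last step uses uniform convergence of the tails of $V/z$ on compact subsets of $(0,\infty)$, and its bounded second moment.

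Finally, $\bar\Phi(\gamma+v/\gamma)/\bar\Phi(\gamma)$ is at most $e^{-v}$ and tends to $e^{-v}$ as $\gamma\to\infty$. The ratio of the integral to the supremum therefore tends to $\int_0^\infty e^{-v}dv\big/\sup_v ve^{-v}=e$. ∎

### 6.7 Proof of Theorem 3

Below, $C$ denotes absolute constants that may change from line to line.

**Upper bound.** Put $K=c_{\rm hard}/2=e^{-L}$ and $H(u)=E_1Z_{u,u}$. By (2) and (6), for $0<\theta<1$ and $\lambda=\theta(1+u)$,
$$\theta H(u)\le K+\tau\{e^{\lambda+\ell(\theta)}-1-\lambda\}.$$

For $u\le L+4$, take $\lambda=e^{-3}\sqrt{K/\tau}\le e^{-1}$. The last term is at most $\tau\lambda^2/(1-\lambda)\le K$. Thus
$$H(u)\le C(1+u)\sqrt{Ke^{-u}}.$$

For $u=L+j$ with $j\ge4$, take $\theta=(j-\sqrt j)/u$. The last term is at most $\tau e^{\theta u}/(1-\theta)\le K\sqrt j\,e^{-\sqrt j}$. Thus
$$H(u)\le Ku\,(j^{-1}+Cj^{-3/2}).$$

For $s>0$, a soft score is an average of hard scores:
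$$(t-s)_+=\int_s^\infty tI(t\ge u)\frac s{u^2}\,du.$$
Integrating the two bounds, with $u_0=\max(s,L+4)$, gives
$$E_1Y_s\le C\sqrt{K\sigma}+K\Big(\frac{u_0}L\log\frac{u_0}{u_0-L}+C\Big)\le C\sqrt{K\sigma}+K(\log L+C).$$
The second step holds because the logarithmic term is largest at $u_0=L+4$. By (3), $\psi_s(\theta)\ge\sigma\theta^2/2$. Hence
$$\theta E_1Y_s-\psi_s(\theta)\le K(\log L+C).$$
At $s=0$ the soft and hard tests coincide. This proves the upper bound.

**Construction.** With $N$ standard normal, define $\nu(\gamma)=E(N-\gamma)_+/\phi(\gamma)$. For $\xi>0$,
$$\int_{\mathbb R}\phi(\xi-\gamma)\nu(\gamma)\,d\gamma=e^{-\xi^2/2}E\int_{-\infty}^Ne^{\xi\gamma}(N-\gamma)\,d\gamma=\xi^{-2}.$$
Integrating in $\xi$ produces an exact equal revenue tail:
$$\int_{\mathbb R}\bar\Phi(\xi-\gamma)\nu(\gamma)\,d\gamma=1/\xi.\tag{15}$$

Fix a small $\eta\in(0,1/10)$. Let $z\to\infty$, and now put $L=T(z)$ and $K=e^{-L}$. In (5), take
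$$\Pi(d\mu)=\frac Kz\,\nu(\mu-z)\,I(|\mu-z|\le\eta z)\,d\mu.$$
For large $z$, its mass is at most $Ke^{\eta^2z^2}$. Since $K\le e^{-z^2/2}$ and $R(0)=O(\epsilon z^2)$, both $\epsilon$ and $R(0)$ tend to zero.

**The soft slope.** By (14),
$$R(L)\ge K\int_{-\eta z}^{\eta z}\frac{E(N+\gamma)_+\,E(N-\gamma)_+}{\phi(\gamma)}\,d\gamma.$$
The integrand is even and asymptotic to $1/|\gamma|$. The integral is therefore asymptotic to $2\log z\sim\log L$. Lemma 4(a) gives
$$c_{\rm soft}\ge(2+o(1))K\log L.\tag{16}$$

**Hard thresholds $u\ge L+15$.** Write $u=L+j=T(z+\xi)$. By (15), $S(u)\le K/(z\xi)$.

If $\xi>2\eta z$, use $\bar\Phi(x+y)\le\bar\Phi(x)e^{-y^2/2}$ for $x,y\ge0$, and apply (15) at $\xi/2$. This gives $S(u)\le2Ke^{-\xi^2/8}/(z\xi)$. Together with (14), these two bounds show that, for large $z$ and all $j>0$,
$$jS(L+j)\le(1+3\eta)K.$$

By (13), the mean excess of each component over any $u\ge L$ is at most that of $\mu=(1+\eta)z$ over $L$. The latter is $(2\eta+\eta^2+o(1))L$. Thus
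$$R(u)\le3\eta LS(u),\qquad w(u)\le(1+3\eta)S(u)\qquad(u\ge L).\tag{17}$$
It follows that $w(u)\le(1+3\eta)^2K/j$. For $j\ge15$ this implies $1+8e^uw(u)\le e^j$. Lemma 4(b) then gives
$$c(e^{-u},1)\le2(1+3\eta)^2K.$$

**Hard thresholds $u\le L+15$.** The function $\Phi\nu$ is bounded, so $S(L)\le C\eta K$. Below $L$, every component has hazard rate at most $h(\eta z)/h(z)\le1/2$, by (13). Hence $S(u)\le S(L)e^{(L-u)/2}$ for $u\le L$.

Combine this with (17) and the bound $L/(1+u)\le1+L-u$ for $u\le L$. We obtain
$$w(u)\le C\eta Ke^{(L-u)/2}\qquad(u\le L+15).$$
By Lemma 4(b), $c(e^{-u},1)\le16e^uw(u)^2\le C\eta^2K$. This is at most $2K$ when $\eta$ is small.

We have shown $0<c_{\rm hard}\le2(1+3\eta)^2K$. The function $x\log\log(1/x)$ increases near zero, so (16) gives
$$\liminf_{z\to\infty}\frac{c_{\rm soft}}{c_{\rm hard}\log\log(1/c_{\rm hard})}\ge(1+3\eta)^{-2}.$$
A diagonal sequence with $\eta\to0$, together with the upper bound, completes the proof. ∎
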